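\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\infn}[1]{\left\|#1\right\|_{\infty}}
\newcommand{\osc}{\varphi_{\mathrm{osc}}}
\newcommand{\avg}{\varphi_{\mathrm{avg}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Accelerating Value Iteration without an Anchor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anchoring accelerates Value Iteration (VI) to a $\cO(1/k)$-rate on the Bellman error by remembering the starting point and counting iterations. Relaxed VI does neither, but its rate is $\Theta(1/\sqrt{k})$. We ask whether acceleration needs this memory, and we show that it does not. In our method, called Osc-VI, each state moves toward its Bellman backup with a step size between $0.41$ and $0.59$ that is a fixed, log-periodic function of its own residual. Osc-VI attains the $\cO(1/k)$-rate for the Bellman consistency and optimality operators, from every starting point and for every discount factor $\gamma\le1$, whenever a fixed point exists. It also adapts to error bounds without restarts. The oscillation is necessary: a step size that converges as the residual vanishes cannot improve on $1/\sqrt{k}$. The convexity of Bellman operators is also essential: on zero-sum games, no monotone memoryless rule improves on $1/\sqrt k$. Finally, we extend the mechanism to average-reward MDPs, with a logarithmic loss, and to in-place Gauss--Seidel updates.
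\end{abstract}

\section{Introduction}

When the discount factor $\gamma$ is close to $1$, Value Iteration (VI) can be slow to reduce the Bellman error, and when $\gamma=1$ it may not reduce it at all. The classical remedy is relaxation, which moves a fixed fraction of the way to the Bellman backup and has a $\Theta(1/\sqrt k)$-rate. Lee and Ryu \cite{LR23} obtained a $\cO(1/k)$-rate with Anchored Value Iteration (Anc-VI), which pulls every iterate toward the starting point with a weight that depends on the iteration count $k$.

This changes the nature of the algorithm. VI and relaxed VI apply one fixed map, and each state computes its new value from two numbers, its old value and its backup. Anc-VI also needs an anchor and a clock. As a consequence, it keeps being pulled toward $U^0$ on easy problems, and it must be restarted to benefit from a favorable instance. \emph{Can a fixed rule that sees only the old value and the backup accelerate VI?} To our knowledge, this question has not been studied, and no rate better than $1/\sqrt{k}$, uniformly in the number of states, was known for such a rule.

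\paragraph{Contribution.}
We answer the question affirmatively. It suffices to let the step size of each state oscillate as a function of the logarithm of its residual. The resulting method, \ref{eq:osc}, has a $\cO(1/k)$-rate for both the Bellman consistency and optimality operators. We show that the oscillation cannot be dropped. We also show that on zero-sum games, where anchoring still works, every monotone memoryless rule has rate $\Omega(1/\sqrt k)$. Thus, for these methods, the structure of Bellman operators determines the exponent of the rate. Finally, we treat the average-reward and Gauss--Seidel setups.

\subsection{Notations and preliminaries}\label{s:prelim}

\paragraph{Markov Decision Process.}
An MDP $(\cS,\cA,P,r,\gamma)$ has arbitrary state and action spaces, bounded rewards, and $\gamma\in(0,1]$; see \cite{Put94}. The Bellman consistency and optimality operators are
\[
T^\pi V(s)=\mathbb{E}_{a\sim\pi(\cdot|s),\,s'\sim P(\cdot|s,a)}[r(s,a)+\gamma V(s')],\qquad
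T^\star V(s)=\sup_{a\in\cA}\mathbb{E}_{s'\sim P(\cdot|s,a)}[r(s,a)+\gamma V(s')],
\]
with the usual analogues for $Q$-functions. We let $T$ denote any of these. It acts on bounded measurable functions $U$ on $\cX=\cS$ or $\cX=\cS\times\cA$, and we assume it maps this space to itself. Inequalities between functions are pointwise. Our upper bounds use only three properties:
\begin{itemize}
\item[(P1)] $U\le U'$ implies $TU\le TU'$;
\item[(P2)] $T(U+c)=TU+\gamma c$ for every constant $c$;
\item[(P3)] $T(\lambda U+(1-\lambda)U')\le\lambda TU+(1-\lambda)TU'$ for $0\le\lambda\le1$.
\end{itemize}
They therefore also cover entropy-regularized Bellman operators. The Shapley operator of a zero-sum game satisfies (P1) and (P2), but in general not (P3).

\paragraph{Memoryless Value Iteration.}
An \emph{update rule} is a function $\varphi\colon\real\to\real$ such that $\varphi(0)=0$ and both $\varphi(g)$ and $\psi(g):=g-\varphi(g)$ are nondecreasing. Equivalently, $\varphi$ is nondecreasing and $1$-Lipschitz and fixes $0$. It defines the iteration
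\begin{equation}
U^{k+1}=U^k+\varphi(g^k),\qquad g^k:=TU^k-U^k, \tag{$\varphi$-VI}\label{eq:phi}
\end{equation}
where $\varphi$ is applied to each coordinate. We call $g^k$ the residual, $\infn{g^k}$ the Bellman error, and $\varphi(g)/g$ the step size. The update can be written as $U^{k+1}(x)=F(U^k(x),TU^k(x))$ with
\begin{equation}\label{eq:F}
F(u,y)=u+\varphi(y-u)=y-\psi(y-u).
\end{equation}
This $F$ is nondecreasing in both arguments, and it satisfies $F(u+c,y+c)=F(u,y)+c$ and $F(u,u)=u$. Conversely, every $F$ with these properties comes from the update rule $\varphi=F(0,\cdot)$.

VI is the case $\varphi(g)=g$, and relaxed VI is the case $\varphi(g)=\alpha g$ with $0<\alpha<1$.

\begin{fact}[\cite{BB96,CSV14}]\label{f:km}
Let $T$ be nonexpansive in $\infn{\cdot}$ with a fixed point $U^\star$. For $\varphi(g)=g/2$ and $k\ge1$,
\[
\infn{TU^k-U^k}\le\frac{4}{\sqrt{\pi k}}\infn{U^0-U^\star}.
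\]
\end{fact}

\subsection{Prior works}

\paragraph{Anchoring.}
Anc-VI \cite{LR23} is the Halpern iteration $U^k=\beta_kU^0+(1-\beta_k)TU^{k-1}$ with $\beta_k=1/\sum_{i=0}^k\gamma^{-2i}$. With suitable weights, the Halpern iteration has a $\cO(1/k)$-rate in every normed space \cite{SS17,CC23}. Later work treated average-reward and multichain MDPs \cite{LR25,ZC25}, optimal weights for Lipschitz maps \cite{BCL26}, parameter-free variants \cite{Dia25}, and dual forms \cite{LWR26,Lee26}. Zurek and Chen \cite{ZC26} showed that under an error bound with constant $\kappa$, accuracy $\epsilon$ is reached in $\cO(\kappa^2\log(1/\epsilon))$ iterations by relaxed VI and in $\cO(\kappa\log(1/\epsilon))$ iterations by a restarted Halpern iteration. These accelerated methods all use an earlier iterate and time-varying coefficients.

\paragraph{Relaxation and step sizes.}
Relaxed VI is the Krasnosel'ski\u{\i}--Mann iteration. Its $1/\sqrt k$-rate in normed spaces is sharp \cite{BC18}, and no predetermined sequence of step sizes in $[0,1]$ improves the order \cite{CC23}. In convex optimization, gradient descent can be accelerated by step sizes that oscillate in time \cite{AP25}. Our step sizes depend on the local residual and not on time. Nonlinear functions of the temporal-difference error have been used to model risk sensitivity \cite{MN02} and to coordinate agents \cite{MLL07}.

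\paragraph{Conservation laws.}
Our mechanism is borrowed from scalar conservation laws, where a nonlinear flux forces solutions to decay and to gain regularity \cite{Lax57,BC81,Mar18}. The proof adapts two ideas from partial differential equations. One is De Giorgi's iteration over levels, which Silvestre \cite{Sil19} used to prove $L^\infty$ decay for conservation laws. The other is the comparison of a solution with a convex combination of two of its shifts, as in the semiconcavity estimates of Ishii and Lions \cite{IL90}. A general MDP has no spatial derivative and no conserved mass, so those results do not apply here. Our argument uses shifts in time only and is self-contained.

\section{Oscillating Value Iteration}\label{s:main}

Define $\osc(0)=0$ and
\[
\osc(g)=\frac g2-\frac{(|g|-h)(2h-|g|)}{2h}\qquad\text{for } h\le|g|\le2h,\quad h\in\{2^n: n\in\ints\}.
\]
The \emph{Oscillating Value Iteration} is
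\begin{equation}
U^{k+1}=U^k+\osc(TU^k-U^k)\qquad\text{for }k=0,1,\dots. \tag{Osc-VI}\label{eq:osc}
\end{equation}
The function $\osc$ equals $g/2$ when $|g|$ is a power of two. On each of the intervals $[h,2h]$ and $[-2h,-h]$ it is a parabola with second derivative $1/h$, and its slope rises from $0$ to $1$. Hence $\osc$ is an update rule. Its step size is periodic in $\log|g|$ on each half-line and stays in $[\sqrt2-1,\,2-\sqrt2]\subset[0.41,0.59]$. The method has no parameters and does not use $\gamma$.

The following picture motivates the method; it is not used in the proofs of the upper bounds. On a deterministic path $s_j\to s_{j-1}$ with $\gamma=1$, the residual of \ref{eq:phi} obeys
\begin{equation}\label{eq:upwind}
g^{k+1}(s_j)=g^k(s_j)-\varphi(g^k(s_j))+\varphi(g^k(s_{j-1})).
\end{equation}
This is the upwind scheme for $\partial_tg+\partial_x\varphi(g)=0$. If $\varphi$ is linear, all parts of a pulse travel at the same speed, and numerical diffusion spreads it over about $\sqrt k$ states. If $\varphi'$ varies by a constant at every scale, different parts of the pulse travel at different speeds, however low the pulse becomes. It then spreads over about $k$ states, and its height falls like $1/k$.

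\subsection{Accelerated rate for Bellman operators}

\begin{theorem}\label{t:main}
Let $0<\gamma\le1$. Let $T$ be the Bellman consistency or optimality operator for $V$ or $Q$, and let $U^\star$ be any fixed point of $T$. Then, for every $U^0$, \ref{eq:osc} satisfies
\[
\infn{TU^k-U^k}\le\frac{1100}{k+1}\infn{U^0-U^\star}\qquad\text{for }k=0,1,\dots.
\]
\end{theorem}

The constant has not been optimized. The bound needs no condition such as $U^0\le TU^0$, and it does not involve the anti-optimality operator of \cite[Theorem~2]{LR23}. We outline the proof and give the details in Appendix~\ref{a:main}.

\begin{proof}[Proof outline of Theorem~\ref{t:main}]
For a level $z>0$, consider the envelope and the excess
\[
L_z^t=\min_{0\le i\le t}\{U^i+\varphi(z)(t-i)\},\qquad X_z^t=U^t-L^t_z.
\]
The excess records how far each coordinate has run ahead of the speed $\varphi(z)$. Where it is positive, the envelope is a supersolution with residual $z$:
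\[
L^t_z\le L_z^{t+1}-\varphi(z),\qquad TL_z^t\le L_z^{t+1}+\psi(z).
\]
Take two levels $a<b$ and a weight $\lambda$. By (P3), the mixture $\lambda L_a^t+(1-\lambda)L_b^t$ is a supersolution with residual $\lambda a+(1-\lambda)b$. If $\varphi$ is strictly convex on $[a,b]$, this mixture rises faster than an iterate with that residual would, by the Jensen gap $c>0$ of $\varphi$. So the mixture gains on $U^t$, and $M_t=\infn{\lambda X_a^t+(1-\lambda)X_b^t}$ satisfies
\[
M_{t+1}\le\max\left\{M_t-c,\ \lambda\infn{X_a^{t+1}}\right\}.
\]
Thus raising the level from $a$ to $b$ shrinks the excess by the factor $\lambda$ after a short wait.

We repeat this along the levels $(2-2^{-j})h$ with $\lambda=1/8$. The excess shrinks like $8^{-j}$ and the Jensen gaps only like $4^{-j}$. The waiting times therefore sum to $\cO(\infn{U^0-U^\star}/h)$, after which $g^t\le 2h$. For negative residuals, the same argument applies with the minimum taken over future times $i\ge t$.
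\end{proof}

The particular shape of $\osc$ is unimportant.

\begin{theorem}\label{t:general}
Let $\varphi$ be an update rule with $\varphi(qg)=q\varphi(g)$ for all $g$, for some $q>1$. Assume $\varphi$ is twice continuously differentiable away from $0$ and is linear on neither half-line. Then Theorem~\ref{t:main} holds for \ref{eq:phi}, with $1100$ replaced by a constant that depends only on $\varphi$.
\end{theorem}

For example, the step size $\frac12+\frac14\sin(\log|g|)$ accelerates VI. This rule is odd, so by passing to $U\mapsto-T(-U)$ it also accelerates concave operators, such as the anti-optimality operator.

\subsection{Accelerated rate with discounting}

Since \ref{eq:osc} has no memory, Theorem~\ref{t:main} applies with any iterate as the starting point:
\begin{equation}\label{eq:restart}
\infn{TU^k-U^k}\le\min_{0\le j\le k}\frac{1100}{k-j+1}\infn{U^j-U^\star}.
\end{equation}
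In this sense, the method receives the benefit of the best restart without performing one. For $\gamma<1$ this gives the following rate.

\begin{theorem}\label{t:disc}
In the setting of Theorem~\ref{t:main}, let $\gamma<1$ and $\theta=1-\frac25(1-\gamma)$. Then
\[
\infn{TU^k-U^k}\le4400\,\frac{\theta^k}{\sum_{i=0}^k\theta^i}\infn{U^0-U^\star}\qquad\text{for }k=0,1,\dots.
\]
\end{theorem}

If $\gamma\ge1/2$, then $\theta^4\le\gamma$. So after $4k$ iterations the bound is at most $4400\,\gamma^k/\sum_{i=0}^k\gamma^i$ times the initial distance. Up to absolute constants in the error and in the iteration count, this matches the lower bound of Fact~\ref{f:lb} below.

\section{Convergence when $\gamma=1$}\label{s:undisc}

For $\gamma=1$, the anchor can be the only obstacle to fast convergence. Suppose one state pays reward $1$ and moves to an absorbing state with reward $0$. Then Anc-VI from $U^0=0$ has Bellman error exactly $1/(k+1)$. \ref{eq:osc} does not have this limitation.

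\begin{theorem}\label{t:undisc}
In the setting of Theorem~\ref{t:main}, let $\gamma=1$.
\begin{itemize}
\item[(a)] If $\cX$ is finite, then $U^k$ converges to a fixed point of $T$, and $\infn{TU^k-U^k}=o(1/k)$.
\item[(b)] If $\inf_{U^\star=TU^\star}\infn{U-U^\star}\le\kappa\infn{TU-U}$ for all $U$ and some $\kappa>0$, then
\[
\infn{TU^k-U^k}\le2^{-\lfloor k/\lceil2200\kappa\rceil\rfloor}\infn{TU^0-U^0}\qquad\text{for }k=0,1,\dots.
\]
\end{itemize}
\end{theorem}

When the optimal average reward is zero, the hypothesis of (b) follows from the Bellman sharpness condition of \cite{ZC26}, with the same $\kappa$. In that case (b) gives the $\cO(\kappa\log(1/\epsilon))$ complexity of the restarted Halpern iteration, in place of the $\cO(\kappa^2\log(1/\epsilon))$ bound for relaxed VI. It does so without computing any norm of the residual.

\section{Complexity lower bounds}\label{s:lower}

\subsection{Markov decision processes}

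\ref{eq:phi} need not satisfy the span condition of \cite{LR23}. However, the proof of \cite[Theorem~5]{LR23} uses only that information travels one state per iteration, so it carries over.

\begin{fact}[After {\cite[Theorem~5]{LR23}}]\label{f:lb}
Let $k\ge0$ and $0<\gamma\le1$. There are an MDP with $k+2$ states and one action, a starting point $U^0$, and a fixed point $U^\star\neq U^0$ such that, for every update rule,
\[
\infn{TU^k-U^k}\ge\frac{\gamma^k}{\sum_{i=0}^k\gamma^i}\infn{U^0-U^\star}.
\]
\end{fact}

So the order in Theorem~\ref{t:main} is optimal among update rules. The same MDP shows that the step size must keep oscillating as the residual tends to zero.

\begin{theorem}\label{t:needosc}
Let $\gamma=1$, and let $\varphi$ be an update rule for which $\lim_{g\downarrow0}\varphi(g)/g$ exists. For every $k\ge1$, there are an MDP with $k+2$ states and one action, a starting point $U^0$, and a fixed point $U^\star\ne U^0$ such that \ref{eq:phi} satisfies
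\[
\infn{TU^k-U^k}\ge\frac1{4\sqrt k}\infn{U^0-U^\star}.
\]
\end{theorem}

\subsection{Zero-sum games}

The Halpern iteration can accelerate any nonexpansive map, whereas our proof uses (P3). This use is unavoidable. Consider finite deterministic games in which a minimizer chooses an action $t$ and a maximizer then chooses the next state. Their undiscounted Shapley operators are
\begin{equation}\label{eq:shapley}
TU(s)=\min_t\max_{s'}\{r(s,t,s')+U(s')\}.
\end{equation}

\begin{theorem}\label{t:game}
Let $\varphi$ be any update rule and let $k\ge1$. There are an operator of the form \eqref{eq:shapley}, a starting point with $U^0\le TU^0$, and a fixed point $U^\star\neq U^0$ such that \ref{eq:phi} satisfies
\[
\infn{TU^k-U^k}\ge\frac1{1800\sqrt k}\infn{U^0-U^\star}.
\]
\end{theorem}

Together with Theorem~\ref{t:main} and Facts~\ref{f:km} and~\ref{f:lb}, this determines the best worst-case rate of an update rule at $\gamma=1$. It is $\Theta(1/k)$ for MDPs and $\Theta(1/\sqrt k)$ for games.

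\begin{proof}[Proof outline of Theorem~\ref{t:game}]
We build a wave that travels along a line of states. As it passes, each state speeds up through the values $\mu,2\mu,\dots,m\mu$ and then slows down again, where $m\asymp\sqrt k$. The time spent at each speed is proportional to the change of residual that $\varphi$ requires near that speed. With this timing, a game can supply the required residuals up to an error of $2\mu$ in speed, which cancels the nonlinearity of $\varphi$. By monotonicity, the iterates follow the wave for more than $k$ steps. Appendix~\ref{a:lower} gives the construction.
\end{proof}

\section{Average-Reward Oscillating Value Iteration}\label{s:avg}

Let $\gamma=1$ and suppose $TU^\star=U^\star+\rho^\star$ for a constant $\rho^\star$, the optimal average reward. Such a pair exists in every finite weakly communicating MDP \cite{Put94}. If $\rho^\star$ is known, we subtract it from the rewards and apply Theorem~\ref{t:main}. If it is unknown, the rule must oscillate around every possible value of $\rho^\star$. We use a weighted Takagi function,
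\[
\avg(g)=\frac g2-\sum_{n=0}^\infty\frac{2^{-n}\operatorname{dist}(2^ng,\ints)}{4(n+1)(n+2)}.
\]
Its difference quotients lie in $[1/4,3/4]$, so it is an update rule.

\begin{theorem}\label{t:avg}
Let $\gamma=1$, and let $T$ be a Bellman operator with $TU^\star=U^\star+\rho^\star$ for a constant $\rho^\star$. For every integer $n\ge0$, \ref{eq:phi} with $\varphi=\avg$ satisfies
\[
\infn{TU^k-U^k-\rho^\star}\le8\cdot2^{-n}\qquad\text{for all }k\ge204\,(n+1)^2\,2^n\infn{U^0-U^\star}+2.
\]
\end{theorem}

For a given initial distance this is a $\cO(\log^2k/k)$-rate, compared with $\cO(1/\sqrt k)$ for relaxed VI \cite{LR25}. In a finite MDP, the same quantity bounds the loss in average reward of the greedy policy \cite[Theorem~8.5.5]{Put94}.

Some loss relative to Theorem~\ref{t:main} is unavoidable. Every update rule is differentiable at some point $\rho^\star$, and Theorem~\ref{t:needosc} then applies around that point (see Appendix~\ref{a:avg}). So no rule has a bound $C\infn{U^0-U^\star}/k$ with a single constant $C$ for all $\rho^\star$.

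\section{Gauss--Seidel Oscillating Value Iteration}\label{s:gs}

A memoryless rule can be run in place on a single array. Let $\cX=\{1,\dots,n\}$ and write
\[
U^{k,x}=\big(U^{k+1}(1),\dots,U^{k+1}(x-1),U^k(x),\dots,U^k(n)\big).
\]
The \emph{Gauss--Seidel Oscillating Value Iteration} is
\begin{equation}
U^{k+1}(x)=U^k(x)+\osc\big(TU^{k,x}(x)-U^k(x)\big)\qquad\text{for }x=1,\dots,n. \tag{GS-Osc-VI}\label{eq:gs}
\end{equation}

\begin{theorem}\label{t:gs}
In the setting of Theorem~\ref{t:main}, let $\cX$ be finite. Then \ref{eq:gs} satisfies
\[
\infn{TU^k-U^k}\le\frac{2200}{k+1}\infn{U^0-U^\star}\qquad\text{for }k=0,1,\dots.
\]
\end{theorem}

\section{Conclusion}

VI can be accelerated without an anchor or an iteration counter. A step size that oscillates with the local residual suffices, and the resulting method adapts to discounting and to error bounds by itself. The mechanism relies on the convexity of Bellman operators, and it provably fails for games.

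Our constants are much larger than those known for anchoring, and we make no claim about practical performance. Finding the best rule and its exact constant is open, as is the exact loss caused by an unknown average reward. It would also be interesting to know whether the mechanism survives sampled backups.

\appendix

\section{Preliminaries}

Write $SU=U+\varphi(TU-U)$ for the map iterated by \ref{eq:phi}.

\begin{lemma}\label{l:basic}
Let $T$ satisfy (P1) and (P2), let $TU^\star=U^\star$, and let $\varphi$ be an update rule.
\begin{itemize}
\item[(a)] $S$ is order-preserving, and $\infn{U^k-U^\star}$ is nonincreasing.
\item[(b)] If $\varphi(g)/g\ge\alpha$ for all $g\ne0$, then $\infn{U^{k+1}-U^\star}\le(1-\alpha(1-\gamma))\infn{U^k-U^\star}$.
\item[(c)] $\infn{g^k}$ is nonincreasing, and $\infn{g^k}\le2\infn{U^0-U^\star}$.
\end{itemize}
\end{lemma}

\begin{proof}
$S$ is order-preserving by (P1) and \eqref{eq:F}. Let $e=\infn{U^k-U^\star}$. Applying $S$ to $U^\star-e\le U^k\le U^\star+e$ and using (P2) gives
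\[
-e+\varphi((1-\gamma)e)\le U^{k+1}-U^\star\le e+\varphi(-(1-\gamma)e).
\]
This proves (a) and (b).

Let $G=\infn{g^k}$. The function $U^{k+1}-U^k$ takes values in $[\varphi(-G),\varphi(G)]$, an interval containing $0$. By (P1) and (P2), so does $TU^{k+1}-TU^k$. Hence $g^{k+1}=\psi(g^k)+(TU^{k+1}-TU^k)$ takes values in $[-G,G]$. Finally, $T$ is nonexpansive, so $\infn{g^0}\le2\infn{U^0-U^\star}$.
\end{proof}

\section{Omitted proofs in Section~\ref{s:main}}\label{a:main}

Throughout this section, $T$ satisfies (P1)--(P3), $TU^\star=U^\star$, and $\{U^t\}_{t\ge0}$ are the iterates of \ref{eq:phi} for an update rule $\varphi$. Let $R=\infn{U^0-U^\star}$ and $D=2R$. We assume $R>0$, since otherwise all residuals vanish. By Lemma~\ref{l:basic}(a),
\begin{equation}\label{eq:D}
\infn{U^i-U^t}\le D\qquad\text{for all }i,t\ge0.
\end{equation}

Let $z$ be a real number, of either sign, with $\varphi(z)\ne0$. Call an integer $i\ge0$ \emph{allowed at time $t$} if $\varphi(z)(t-i)\ge0$. This means $i\le t$ when $z>0$, and $i\ge t$ when $z<0$. Define
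\[
L_z^t(x)=\min\{U^i(x)+\varphi(z)(t-i): i\text{ is allowed at time }t\},\qquad X_z^t=U^t-L_z^t.
\]
The index $i=t$ is always allowed. So by \eqref{eq:D} the minimum is attained, every minimizer satisfies $|t-i|\le D/|\varphi(z)|$, and $0\le X_z^t\le D$. In particular, $L_z^t$ is bounded and measurable. If $a$ and $b$ have the same sign, $|a|\le|b|$, and $\varphi(a)\neq0$, then the definition gives
\begin{equation}\label{eq:order}
0\le X_b^t\le X_a^t.
\end{equation}
For $0<\lambda<1$, denote the Jensen gap of $\varphi$ by
\[
\operatorname{gap}_\lambda(a,b)=\lambda\varphi(a)+(1-\lambda)\varphi(b)-\varphi(\lambda a+(1-\lambda)b).
\]

We first show that an envelope is a supersolution wherever it lies strictly below the iterate.

\begin{lemma}\label{l:super}
Let $\varphi(z)\neq0$ and $t\ge D/|\varphi(z)|$. If $X_z^{t+1}(x)>0$, then
\[
L_z^t(x)\le L_z^{t+1}(x)-\varphi(z)\qquad\text{and}\qquad TL_z^t(x)\le L_z^{t+1}(x)+\psi(z).
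\]
\end{lemma}

\begin{proof}
Let $i$ be the smallest minimizer in the definition of $L_z^{t+1}(x)$. Put $d=\varphi(z)(t+1-i)$, so that $L_z^{t+1}(x)=U^i(x)+d$. Since $X_z^{t+1}(x)>0$, we have $i\neq t+1$ and $d>0$. Also $i\ge t+1-D/|\varphi(z)|\ge1$.

Changing the nonzero integer $t+1-i$ by one cannot reverse its sign. Hence $i$ is allowed at time $t$, and $i-1$ is allowed at both times $t$ and $t+1$. We use these three facts in turn.

Using $i$ at time $t$ gives $L_z^t(x)\le U^i(x)+d-\varphi(z)$, which is the first claim.

Using $i-1$ at time $t+1$, and recalling that $i$ is the smallest minimizer, gives
\[
U^i(x)+d<U^{i-1}(x)+d+\varphi(z).
\]
So $\varphi(g^{i-1}(x))<\varphi(z)$. It follows that $g^{i-1}(x)<z$ and $\psi(g^{i-1}(x))\le\psi(z)$.

Using $i-1$ at time $t$ gives $L_z^t\le U^{i-1}+d$ on all of $\cX$. By (P1), (P2), and $d>0$,
\[
TL_z^t(x)\le TU^{i-1}(x)+d=U^i(x)+\psi(g^{i-1}(x))+d\le L_z^{t+1}(x)+\psi(z).\qedhere
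\]
\end{proof}

The next lemma is the only place where (P3) is used.

\begin{lemma}\label{l:key}
Let $a,b$ have the same sign, with $|a|<|b|$ and $\varphi(a)\ne0$. Let $0<\lambda<1$, and assume $c:=\operatorname{gap}_\lambda(a,b)>0$. Put $M_t=\infn{\lambda X_a^t+(1-\lambda)X_b^t}$. Then
\[
M_{t+1}\le\max\left\{M_t-c,\ \lambda\infn{X_a^{t+1}}\right\}\qquad\text{for }t\ge D/|\varphi(a)|.
\]
\end{lemma}

\begin{proof}
Let $\bar L^t=\lambda L_a^t+(1-\lambda)L_b^t$, so that $0\le U^t-\bar L^t\le M_t$. Fix $x$. If $X_b^{t+1}(x)=0$, then $U^{t+1}(x)-\bar L^{t+1}(x)=\lambda X_a^{t+1}(x)$, as required.

Otherwise, \eqref{eq:order} shows that Lemma~\ref{l:super} applies at $x$ for both $z=a$ and $z=b$. With $\bar z=\lambda a+(1-\lambda)b$, we have
\[
\lambda\varphi(a)+(1-\lambda)\varphi(b)=\varphi(\bar z)+c,\qquad
\lambda\psi(a)+(1-\lambda)\psi(b)=\psi(\bar z)-c.
\]
Put $B=\bar L^{t+1}(x)+M_t-c$. From $U^t\le\bar L^t+M_t$, (P1)--(P3), and Lemma~\ref{l:super},
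\begin{align*}
U^t(x)&\le\lambda L_a^t(x)+(1-\lambda)L_b^t(x)+M_t\le B-\varphi(\bar z),\\
TU^t(x)&\le\lambda TL_a^t(x)+(1-\lambda)TL_b^t(x)+M_t\le B+\psi(\bar z).
\end{align*}
The function $F$ of \eqref{eq:F} is nondecreasing in both arguments, and $\varphi(\bar z)+\psi(\bar z)=\bar z$. Therefore
\[
U^{t+1}(x)\le F\big(B-\varphi(\bar z),\,B+\psi(\bar z)\big)=B-\varphi(\bar z)+\varphi(\bar z)=B.
\]
That is, $U^{t+1}(x)-\bar L^{t+1}(x)\le M_t-c$.
\end{proof}

We now iterate over a sequence of levels.

\begin{lemma}\label{l:levels}
Let $0<\lambda<1$. Let $z_0,\dots,z_J$ have the same sign, with $|z_0|<\dots<|z_J|$ and $\varphi(z_0)\ne0$. Assume $c_j:=\operatorname{gap}_\lambda(z_j,z_{j+1})>0$ for $0\le j<J$. If
\[
t\ge\frac D{|\varphi(z_0)|}+\sum_{j=0}^{J-1}\frac{(1-\lambda)\lambda^jD}{c_j}+J+1,
\]
then $\varphi(g^t)\le\varphi(z_J)+\lambda^JD$ when the levels are positive, and $\varphi(g^t)\ge\varphi(z_J)-\lambda^JD$ when they are negative.
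\end{lemma}

\begin{proof}
Put $t_0=\lceil D/|\varphi(z_0)|\rceil$ and $t_{j+1}=t_j+\lceil(1-\lambda)\lambda^jD/c_j\rceil$. We claim that
\[
\|X_{z_j}^t\|_\infty\le\lambda^jD\qquad\text{for all }t\ge t_j.
\]
This is clear for $j=0$. Assume it for some $j<J$, and apply Lemma~\ref{l:key} with $a=z_j$ and $b=z_{j+1}$. This is permitted because $t_j\ge D/|\varphi(z_j)|$. By \eqref{eq:order}, $M_{t_j}\le\lambda^jD$. Induction on $t$ then gives
\[
M_t\le\max\{\lambda^jD-(t-t_j)c_j,\ \lambda^{j+1}D\}\qquad\text{for }t\ge t_j.
\]
For $t\ge t_{j+1}$ the right side equals $\lambda^{j+1}D$. Since $\|X^t_{z_{j+1}}\|_\infty\le M_t$ by \eqref{eq:order}, the claim follows.

The hypothesis on $t$ implies $t\ge t_J$. For positive levels, the index $t$ is allowed at time $t+1$, so $X_{z_J}^{t+1}\ge\varphi(g^t)-\varphi(z_J)$. For negative levels, the index $t+1$ is allowed at time $t$, so $X_{z_J}^t\ge\varphi(z_J)-\varphi(g^t)$. The claim with $j=J$ completes the proof.
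\end{proof}

\begin{lemma}\label{l:window}
Let $z_0,z_\infty$ have the same sign, with $|z_0|<|z_\infty|$ and $\varphi(z_0)\ne0$. Assume that, for some $\sigma>0$, the function $\varphi(g)-\sigma g^2/2$ is convex between $z_0$ and $z_\infty$. Put $A=\sigma(z_\infty-z_0)^2$. If
\[
t\ge\frac D{|\varphi(z_0)|}+\frac{130D}A+2,
\]
then $g^t\le z_\infty$ when $z_\infty>0$, and $g^t\ge z_\infty$ when $z_\infty<0$.
\end{lemma}

\begin{proof}
Take $\lambda=1/8$, $z_j=z_\infty-2^{-j}(z_\infty-z_0)$, and $J=\lceil2D/A\rceil$. By strong convexity,
\[
c_j\ge\frac\sigma2\lambda(1-\lambda)(z_{j+1}-z_j)^2=\frac{\lambda(1-\lambda)4^{-j}A}8,
\qquad\text{so}\qquad
\frac{(1-\lambda)\lambda^jD}{c_j}\le2^{-j}\,\frac{64D}A.
\]
These terms sum to at most $128D/A$, and $J+1\le2D/A+2$. So Lemma~\ref{l:levels} applies.

A nondecreasing $\sigma$-strongly convex function increases by at least $\sigma\eta^2/2$ over an interval of length $\eta$. Since $2^J>J\ge 2D/A$,
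\[
\lambda^JD<4^{-J}A/2\le|\varphi(z_\infty)-\varphi(z_J)|.
\]
Hence $\varphi(g^t)<\varphi(z_\infty)$ in the positive case, and $\varphi(g^t)>\varphi(z_\infty)$ in the negative case. Monotonicity of $\varphi$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $h=2^n$ with $n\in\ints$. Apply Lemma~\ref{l:window} with $(z_0,z_\infty)=(h,2h)$ and with $(z_0,z_\infty)=(-h,-2h)$. In both cases $\sigma=1/h$, $A=h$, and $|\osc(z_0)|=h/2$. Therefore
\[
\infn{g^k}\le2h\qquad\text{whenever}\qquad k\ge\frac{132D}h+2=\frac{264R}h+2.
\]
For $k\ge550$, choose $h$ with $264R/(k-2)\le h<528R/(k-2)$. This gives
\[
\infn{g^k}\le\frac{1056R}{k-2}\le\frac{1100R}{k+1}.
\]
For $k<550$, Lemma~\ref{l:basic}(c) gives $\infn{g^k}\le2R\le1100R/(k+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:general}]
Consider either open half-line. If $\varphi$ vanished at one of its points, then by self-similarity and monotonicity it would vanish on all of it, and so be linear there. If $\varphi''\le0$ held throughout, then $\varphi'$ would be monotone with $\varphi'(qg)=\varphi'(g)$, and so be constant. Both cases are excluded. Hence each half-line contains a compact interval $I$ to which Lemma~\ref{l:window} applies.

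For $h=q^n$ with $n\in\ints$, the lemma also applies to $hI$, with $z_\infty$, $\varphi(z_0)$, and $A$ all multiplied by $h$. So there are constants $B_1,B_2>0$, depending only on $\varphi$, such that $\infn{g^k}\le B_1h$ whenever $k\ge B_2R/h+2$. For $k\ge3$, the smallest such $h$ gives $\infn{g^k}\le qB_1B_2R/(k-2)$. For $k\le2$, use $\infn{g^k}\le2R$. The theorem follows with the constant $\max\{6,4qB_1B_2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:disc}]
The step size of $\osc$ is at least $2/5$, so $\infn{U^j-U^\star}\le\theta^jR$ by Lemma~\ref{l:basic}(b). Let $m=\min\{k+1,\lceil1/(1-\theta)\rceil\}$. Then $m\ge\sum_{i=0}^k\theta^i$. Since $\theta\ge1/2$, we also have $\theta^{-(m-1)}\le\theta^{-1/(1-\theta)}\le4$. Now use \eqref{eq:restart} with $j=k+1-m$.
\end{proof}

\section{Omitted proofs in Section~\ref{s:undisc}}

\begin{proof}[Proof of Theorem~\ref{t:undisc}]
(a) The iterates are bounded, so they have a cluster point $U^\infty$. It is a fixed point, by Theorem~\ref{t:main} and the continuity of $T$. By Lemma~\ref{l:basic}(a), $\infn{U^k-U^\infty}$ is nonincreasing, so it tends to $0$. Now use \eqref{eq:restart} with $U^\star=U^\infty$ and $j=\lfloor k/2\rfloor$.

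(b) Let $N=\lceil2200\kappa\rceil$. Taking the infimum over fixed points in \eqref{eq:restart} gives
\[
\infn{g^{j+N}}\le\frac{1100\kappa}{N+1}\infn{g^j}\le\frac12\infn{g^j}\qquad\text{for all }j\ge0.
\]
Lemma~\ref{l:basic}(c) covers the iterations between multiples of $N$.
\end{proof}

\section{Omitted proofs in Section~\ref{s:lower}}\label{a:lower}

The first two proofs use the MDP of \cite[Theorem~5]{LR23}. Its states are $s_0,\dots,s_{k+1}$, where $s_0$ is absorbing and $s_j$ moves to $s_{j-1}$ for $j\geq1$. The reward is $\eta>0$ at $s_1$ and zero elsewhere. We take $U^0=0$ and $U^\star=\eta(0,1,\gamma,\dots,\gamma^k)$, so that $\infn{U^0-U^\star}=\eta$.

\begin{proof}[Proof of Fact~\ref{f:lb}]
Since $\varphi(0)=0$, induction gives $U^t(s_j)=0$ for $j=0$ and for $j>t$. Hence the sum $\sum_{j=1}^{k+1}\gamma^{1-j}g^k(s_j)$ telescopes to $\eta$, and $\infn{g^k}\ge\eta/\sum_{i=0}^k\gamma^{-i}$.
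\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:needosc}]
Let $\alpha\in[0,1]$ be the limit of the step size. By \eqref{eq:upwind} and induction on $t$, all residuals lie in $[0,\eta]$, and
\[
\lim_{\eta\downarrow0}\frac{g^t(s_{j+1})}\eta=\Pr(Z_t=j)\qquad\text{for }0\le j,t\le k,
\]
where $Z_t$ is binomial with parameters $t$ and $\alpha$. By Chebyshev's inequality, $\Pr(|Z_k-k\alpha|<\sqrt k)\ge3/4$. This event involves fewer than $2\sqrt k+1\le3\sqrt k$ integers. So $\Pr(Z_k=j)>1/(4\sqrt k)$ for some $j$, and every sufficiently small $\eta$ gives the claim.
\end{proof}

We turn to Theorem~\ref{t:game}. Let $\alpha=\sup_{g>0}\varphi(g)/g\le1$. If $\alpha=0$, take two states, $TU(s)=\max_{s'}U(s')$, $U^0=(0,1)$, and $U^\star=(1,1)$. The iterates never move, and the theorem holds. From now on assume $\alpha>0$.

\paragraph{The wave.}
Choose $a>0$ with $\varphi(a)\ge\alpha a/2$. Put $m=\lceil24\sqrt k\rceil$ and $\mu=\varphi(a)/m$, so that $m\le a/\mu\le2m/\alpha$. By continuity, there are $0=a_0<a_1<\dots<a_m=a$ with $\varphi(a_p)=p\mu$. Set $a_{-1}=a_{-2}=0$ and
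\[
n_p=\lceil2(a_p-a_{p-2})/\mu\rceil\quad\text{for }1\le p<m,\qquad n_m=n=\lceil5a/\mu\rceil.
\]
Then $\sum_{p<m}n_p\le m+4a/\mu\le n$. With $\Lambda=n+2\sum_{p<m}n_p$, we obtain
\begin{equation}\label{eq:sizes}
\Lambda\le3n,\qquad 5m\le n\le12m/\alpha.
\end{equation}

Define $\ell\colon\ints\to\{0,\dots,m\}$ as follows. It vanishes outside $\{0,\dots,\Lambda-1\}$. On that set it runs through the values $1,2,\dots,m,\dots,2,1$, and each visit to the value $p$ lasts $n_p$ steps. Let
\[
f(\xi)=\mu\sum_{\zeta<\xi}\ell(\zeta),\qquad R=f(\Lambda)\ge nm\mu.
\]
Thus $f$ is nondecreasing, $f(\xi)=0$ for $\xi\le0$, and $f(\xi)=R$ for $\xi\ge\Lambda$.

\begin{lemma}\label{l:wave}
For all $\xi,\zeta\in\ints$ there is an integer $d\ge0$, with $d=0$ or $0\le\zeta+d\le\Lambda$, such that
\[
f(\zeta+d)-f(\xi+d)\ge f(\zeta)-f(\xi)+a_{\ell(\zeta)-2}-a_{\ell(\xi)}.
\]
\end{lemma}

\begin{proof}
Let $i=\ell(\xi)$ and $j=\ell(\zeta)$. If $j\le i+2$, take $d=0$. Otherwise $0\le\zeta<\Lambda$. Let $d\ge1$ be the least integer with $\ell(\zeta+d)\le\ell(\xi+d)$. Since $\ell(\Lambda)=0$, we have $\zeta+d\le\Lambda$. By the choice of $d$,
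\[
[f(\zeta+d)-f(\xi+d)]-[f(\zeta)-f(\xi)]=\mu\sum_{e=0}^{d-1}\big(\ell(\zeta+e)-\ell(\xi+e)\big)\ge\mu d.
\]

Let $c=\ell(\zeta+d)$, and note that $\ell$ changes by at most one per step. Between $\zeta$ and $\zeta+d$, it makes a complete visit to every $p$ with $c<p<j$. Between $\xi$ and $\xi+d$, it makes a complete visit to every $p$ with $i<p<c$. Hence
\[
2d\ge\sum_{i<p<j,\ p\ne c}n_p\ge\frac2\mu\sum_{i<p<j,\ p\ne c}(a_p-a_{p-2})\ge\frac2\mu(a_{j-2}-a_i).
\]
For the last step, observe that each increment $a_q-a_{q-1}$ with $i<q\le j-2$ occurs in the terms $p=q$ and $p=q+1$, and at most one of these is omitted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:game}]
Let $N=k+\Lambda$ and $\cS=\{-\Lambda,\dots,N\}$. Put $W^t(s)=f(t-s)$, and define
\[
TU(s)=\min_{-\Lambda-1\le t\le N}\ \max_{s'\in\cS}\left\{W^t(s)+a_{\ell(t-s)}-W^t(s')+U(s')\right\}.
\]

\emph{Fixed points.} For each $t$ in the range, $\min_{s'}W^t(s')=W^t(N)=0$. So $T0(s)=\min_t\{W^t(s)+a_{\ell(t-s)}\}$. Each term is nonnegative, and the term $t=-\Lambda-1$ is zero. Hence every constant function is a fixed point. Take $U^0=W^0$ and $U^\star\equiv R$, so that $\infn{U^0-U^\star}=R$.

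\emph{The wave is an approximate orbit.} We claim that
\begin{equation}\label{eq:sandwich}
a_{\ell(u-s)-2}\le TW^u(s)-W^u(s)\le a_{\ell(u-s)}\qquad\text{for }0\le u\le N,\ s\in\cS.
\end{equation}
The upper bound follows by choosing $t=u$. For the lower bound, fix any $t$ and apply Lemma~\ref{l:wave} with $\xi=t-s$ and $\zeta=u-s$. The state $s'=s-d=u-(\zeta+d)$ lies in $\cS$. For this $s'$, the expression in braces with $U=W^u$ equals
\[
f(\xi)+a_{\ell(\xi)}-f(\xi+d)+f(\zeta+d)\ge f(\zeta)+a_{\ell(\zeta)-2}.
\]
This proves \eqref{eq:sandwich}, and in particular $U^0\le TU^0$.

Since $W^{u+1}(s)=W^u(s)+\mu\ell(u-s)$, applying $\varphi$ to \eqref{eq:sandwich} gives $W^{u+1}-2\mu\le SW^u\le W^{u+1}$. The map $S$ preserves order and commutes with adding constants. Therefore
\[
W^u-2\mu u\le U^u\le W^u\qquad\text{for }0\le u\le N.
\]

\emph{A large residual at a late time.} By \eqref{eq:sizes} and $m\ge24\sqrt k$, we have $4N\le4k+12n\le nm$. So $2\mu N\le R/2$. At the state $s=k$,
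\[
U^k(k)\le f(0)=0,\qquad U^N(k)\ge f(\Lambda)-2\mu N\ge R/2.
\]
Hence $\varphi(g^u(k))\ge R/(2\Lambda)$ for some $u$ with $k\le u<N$. By Lemma~\ref{l:basic}(c), the definition of $\alpha$, \eqref{eq:sizes}, and $m\le25\sqrt k$,
\[
\infn{g^k}\ge\infn{g^u}\ge\frac R{2\Lambda\alpha}\ge\frac R{72m}\ge\frac R{1800\sqrt k}.\qedhere
\]
\end{proof}

\section{Omitted proofs in Section~\ref{s:avg}}\label{a:avg}

For any update rule $\varphi$, put
\[
\tilde TU=TU-\rho^\star,\qquad\tilde\varphi(z)=\varphi(\rho^\star+z)-\varphi(\rho^\star),\qquad\tilde U^k=U^k-k\varphi(\rho^\star).
\]
Then $\tilde T$ satisfies (P1)--(P3) and fixes $U^\star$, and $\tilde\varphi$ is an update rule. Since $\gamma=1$, the sequence $\tilde U^k$ is the iteration \ref{eq:phi} for $\tilde T$ and $\tilde\varphi$, with residual $\tilde g^k=g^k-\rho^\star$. If $\varphi$ is differentiable at $\rho^\star$, then Theorem~\ref{t:needosc} applies to $\tilde\varphi$. This justifies the last paragraph of Section~\ref{s:avg}.

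\begin{proof}[Proof of Theorem~\ref{t:avg}]
Let $b_p=1/(4(p+1)(p+2))$. Consider a dyadic interval $[l2^{-p},(l+1)2^{-p}]$ with $l\in\ints$ and $p\ge0$. In the series defining $\avg$, the terms of index less than $p$ are affine on this interval. The terms of index greater than $p$ vanish at its endpoints and its midpoint. So the Jensen gap of $\avg$ on this interval, for $\lambda=1/2$, is exactly $b_p2^{-p-1}$.

Let $h=2^{-n}$ and $D=2\infn{U^0-U^\star}$, which we may assume is positive. Choose $z_0\in[h,2h)$ with $\rho^\star+z_0\in h\ints$, and put $z_{j+1}=z_j+2^{-\lfloor j/2\rfloor}h$. Then $z_j<6h$ for all $j$, and each $[\rho^\star+z_j,\rho^\star+z_{j+1}]$ is a dyadic interval.

We apply Lemma~\ref{l:levels} to $\tilde T$ and $\tilde\varphi$, with $\lambda=1/2$ and $J=\lceil2D/h\rceil$. For $i=\lfloor j/2\rfloor$ we have $c_j=b_{n+i}2^{-i-1}h$. Hence
\[
\sum_{j<J}\frac{2^{-j-1}D}{c_j}\le\frac{3D}{2h}\sum_{i=0}^\infty\frac{2^{-i}}{b_{n+i}}
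\le\frac{6(n+1)^2D}h\sum_{i=0}^\infty2^{-i}(i+1)(i+2)=\frac{96(n+1)^2D}h.
\]
Also $\tilde\varphi(z_0)\ge h/4$ and $J+1\le2D/h+2$. So the lemma applies for every $k\ge102(n+1)^2D/h+2$, and it gives
\[
\tilde\varphi(\tilde g^k)\le\tilde\varphi(z_J)+2^{-J}D\le\tilde\varphi(z_J)+h/2.
\]
The difference quotients of $\tilde\varphi$ are at least $1/4$, so $\tilde g^k\le z_J+2h\le8h$.

For the lower bound, choose $z_0\in(-2h,-h]$ with $\rho^\star+z_0\in h\ints$, and put $z_{j+1}=z_j-2^{-\lfloor j/2\rfloor}h$. The gaps $c_j$ are the same, and the negative case of Lemma~\ref{l:levels} gives $\tilde g^k\ge-8h$.
\end{proof}

\section{Omitted proofs in Section~\ref{s:gs}}

\begin{proof}[Proof of Theorem~\ref{t:gs}]
In this proof, let $g^t(x)=TU^{t,x}(x)-U^t(x)$. Then $U^{t+1}=U^t+\varphi(g^t)$ still holds, with $\varphi=\osc$. Let $R=\infn{U^0-U^\star}$. Each coordinate update produces a number between the old value and its backup. So every $U^t$ and every $U^{t,x}$ lies within $R$ of $U^\star$. In particular, \eqref{eq:D} holds and $\infn{g^t}\le2R$.

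Define $L_z^t$ and $X_z^t$ as in Appendix~\ref{a:main}. Let $L_z^{t,x}$ agree with $L_z^{t+1}$ on the coordinates less than $x$ and with $L_z^t$ on the others.

In the proof of Lemma~\ref{l:super}, both $L_z^t\le U^{i-1}+d$ and $L_z^{t+1}\le U^i+d$ hold on all of $\cX$. Hence $L_z^{t,x}\le U^{i-1,x}+d$. Since $TU^{i-1,x}(x)=U^i(x)+\psi(g^{i-1}(x))$, Lemma~\ref{l:super} holds with $TL_z^{t,x}(x)$ in place of $TL_z^t(x)$.

In the proof of Lemma~\ref{l:key}, put $M'=\max\{M_t,M_{t+1}\}$ and use
\[
U^{t,x}\le\lambda L_a^{t,x}+(1-\lambda)L_b^{t,x}+M'.
\]
The same steps give $M_{t+1}\le\max\{M'-c,\lambda\|X_a^{t+1}\|_\infty\}$. If $M_{t+1}>\lambda\|X_a^{t+1}\|_\infty$, then $M_{t+1}\le M'-c<M'$, which forces $M'=M_t$. So the conclusion of Lemma~\ref{l:key} holds unchanged.

Lemmas~\ref{l:levels} and~\ref{l:window} use only that conclusion, \eqref{eq:D}, and the identity $U^{t+1}=U^t+\varphi(g^t)$. The proof of Theorem~\ref{t:main} therefore gives $\infn{g^k}\le1100R/(k+1)$. Finally, for every $x$,
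\[
|TU^k(x)-U^k(x)|\le|g^k(x)|+\infn{U^{k,x}-U^k}\le2\infn{g^k}.\qedhere
\]
\end{proof}

\end{document}
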